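# Smooth Multiple Reach-Avoid Tasks Are Complete for Finite-Horizon Control Synthesis with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Yin steer a disturbed nonlinear system through an ordered list of targets, using one Hamilton-Jacobi value function and one feedback law per target. Their guarantee assumes differentiable value functions and Lipschitz laws, and their treatment of temporal logic fixes an automaton path in advance. Each restriction excludes simple feasible problems. We prove that their algorithm is nevertheless complete once the targets and safe regions may be chosen. The setting is a finite horizon, a convex input set, and bounded Lipschitz dynamics that are affine in control and disturbance. Every specification that is feasible from a given state with margin $\varepsilon>0$ is enforced by a single multiple reach-avoid task that meets their assumptions exactly. If the specification is itself an $N$-target task with Hamilton-Jacobi value at least $\varepsilon$, then $\tilde O(Nn^2m/\varepsilon^2)$ targets and gain $\tilde O(nm/\varepsilon^2)$ suffice on a bounded set of initial states, where $n$ and $m$ are the state and input dimensions. For a fixed polytopic input set, $O(N/\varepsilon)$ targets suffice. Examples with $N=1$ need $\Omega(1/\varepsilon)$ and $\Omega(n)$ targets. For general specifications, $\exp(O(n\varepsilon^{-1}\log(1/\varepsilon)))$ targets suffice, and one fixed co-safe formula, over regions of scale $\varepsilon$, needs $2^{\Omega(1/\varepsilon)}$.

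## 1 Introduction

### 1.1 Motivations

A multiple reach-avoid (MRA) task asks a system to visit targets in a given order and to respect a state constraint on each leg. Chen, Li and Yin [1] associate with it a cascade of Hamilton-Jacobi (HJ) value functions and a simple controller. In stage $i$, a Lipschitz feedback keeps the $i$-th value function from decreasing. When the target is reached and the rest of the task is feasible, the controller moves to stage $i+1$, and it never returns. They propose such tasks as building blocks for linear temporal logic (LTL).

Two obstacles limit this proposal. First, value functions of differential games have kinks, and there may be no successful Lipschitz feedback at all. Second, an LTL formula is converted into an MRA task by choosing a path in its automaton, although the disturbance may decide which path is taken. We ask whether the architecture can overcome both obstacles, and how many stages it then needs.

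### 1.2 Our Results

Call an MRA task *smooth* if it satisfies the regularity hypotheses of [1]. Our upper bounds hold under Assumption 1 below.

- **Completeness.** Every finite-horizon specification that is feasible from a given state with a positive margin is enforced by one smooth MRA task (Theorem 2). No enumeration of plans is needed.
- **Polynomial size.** For an MRA task whose HJ value is at least $\varepsilon$ on a bounded initial set, the number of stages and the gain are both polynomial in $N$, $n$, $m$ and $1/\varepsilon$ (Theorem 1). Giving each quantized input its own stage would be exponential in $m$, even for a box. We avoid this by randomly perturbing the values of the inputs, so that only $\tilde O(n)$ of them compete near any state.
- **Lower bounds.** The order $1/\varepsilon$ is optimal for polytopic input sets. Growth with $n$ is unavoidable even at a constant margin. For LTL, exponentially many targets can be necessary (Theorem 3).

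These are existence theorems. They bound the length and gain of the controller, not the cost of computing it. For non-polytopic input sets, we only show that the worst-case exponent of $1/\varepsilon$ is at most two.

### 1.3 Related Works

The cascade of [1] rests on the time-varying reach-avoid equation of [2]. Hirsch, Sharpless and Herbert [3] show that it gives the exact MRA value when the constraints relax from stage to stage, and that it can be conservative otherwise. Zero-margin versions of such statements can fail [4], so we work with a positive margin.

Continuous strategies have long been known to be insufficient in differential games [5]. The classical remedy is sampled discontinuous feedback and control with a guide [6], and Lemma 1 is a guide argument. The closest relatives of the controller in [1] are sequential composition of funnels [7] and patchy feedback [8, 9], whose patch index is also monotone along trajectories. Those works do not treat games, and we know of no bound on the number of patches that is polynomial in the dimension. The smooth converse theorem for controlled systems in [10] presupposes a successful Lipschitz feedback.

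Our random perturbation is the exponential shift method from graph algorithms [11]. Lemma 4 is an explicit form of a standard passage from covers of bounded multiplicity to colored covers; see [12]. The exponential lower bound views the stage index as a monotone branching program, a model studied in [13].

### 1.4 Organizations

Sections 2 and 3 give the setting and the problem. Section 4 constructs smooth value functions, and Section 5 proves the polynomial bound. Section 6 treats general specifications, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminary

**Notations.** We fix any norm $\|\cdot\|$ on $\mathbb R^n$ and use $\|x\|+|t|$ on space-time. A $\rho$-separated subset of a ball of radius $r$ in a $k$-dimensional normed space has at most $(1+2r/\rho)^k$ points. The same bound therefore holds for a suitable $\rho$-net of any subset of that ball. Throughout, $0<\varepsilon\le1/2$.

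### 2.1 System and Trajectories

On $[0,T]$ we consider
$$\dot x=F(x,u,d,t)=f(x,t)+g(x,t)u+p(x,t)d,\qquad u\in\mathcal U\subset\mathbb R^m,\ d\in\mathcal D. \tag{1}$$

**Assumption 1.** The set $\mathcal U$ is compact and convex, and $\mathcal D$ is compact. Moreover, $\|F\|\le M$, and $F$ is $L$-Lipschitz in $(x,t)$ for each $(u,d)$.

Convexity of $\mathcal U$ and Lipschitz dependence on $t$ strengthen the assumptions of [1]. The letter $C$ denotes constants that depend only on $M$, $L$, $T$ and the radius $R$ of the initial set. They do not depend on any dimension.

Input differences are measured in the norm $|\cdot|_{\mathcal U}$ with unit ball $\mathcal U-\mathcal U$. Thus $g(\cdot)w$ is bounded by $2M|w|_{\mathcal U}$ and is $2L|w|_{\mathcal U}$-Lipschitz. The *gain* of a feedback law is its Lipschitz constant in $x$ for these norms.

We write $\xi^{u,d}_{x,t}$ for the trajectory from $(x,t)$ under measurable signals $u,d$. A disturbance strategy $\gamma:u\mapsto d$ is always non-anticipative: its output up to any time depends only on its input up to that time.

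### 2.2 Time-Varying Reachability

For a Lipschitz target function $a$ and a Lipschitz safe function $h$, define
$$\mathsf R[a,h](x,t)=\inf_\gamma\sup_u\max_{s\in[t,T]}\min\Big\{a(\xi(s),s),\ \min_{s'\in[t,s]}h(\xi(s'),s')\Big\},$$
where $\xi=\xi_{x,t}^{u,\gamma[u]}$. We use two standard facts about $V=\mathsf R[a,h]$; see [2], and [14] for unbounded data.

**(F1)** $V$ is the unique continuous viscosity solution of
$$\min\Big\{\max\big\{\partial_tV+\max_u\min_d\nabla V\cdot F,\ a-V\big\},\ h-V\Big\}=0, \tag{2}$$
with $V=\min\{a,h\}$ at $t=T$.

**(F2)** Suppose that $V(x,t)>c$, and fix $t'\in[t,T]$ and a disturbance signal. Then some control signal achieves one of the following along the trajectory:

- $h>c$ on $[t,s]$ and $a>c$ at $s$, for some $s\le t'$;
- $h>c$ on $[t,t']$ and $V>c$ at $t'$.

Fact (F2) is the dynamic programming principle applied to a constant strategy. Gronwall's inequality and the same principle show that $V$ is Lipschitz. All of this also applies to a closed-loop system, which has no remaining control.

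## 3 Problem Formulation

An MRA task $\Phi$ of *length* $N$ consists of targets $\mathcal T_i=\{h_{\mathcal T_i}\ge0\}$ and safe regions $\mathcal G_i=\{h_{\mathcal G_i}\ge0\}$ in space-time, for $1\le i\le N$, given by Lipschitz functions. A trajectory satisfies $\Phi$ if there are times $0=\tau_0\le\dots\le\tau_N\le T$ such that it lies in $\mathcal G_i$ on $[\tau_{i-1},\tau_i]$ and in $\mathcal T_i$ at $\tau_i$. The value functions of [1], indexed forward, are
$$V_{N+1}=+\infty,\qquad a_i=\min\{h_{\mathcal T_i},V_{i+1}\},\qquad V_i=\mathsf R[a_i,h_{\mathcal G_i}]. \tag{3}$$

**Definition 1 (Smooth Tasks).** The task is *smooth* if $V_1,\dots,V_N$ are $C^1$ and there are laws $c_i(x,t)\in\mathcal U$, Lipschitz in $x$ and uniformly continuous in $t$, such that
$$\partial_tV_i+\nabla V_i\cdot F(x,c_i(x,t),d,t)\ge0\quad\text{for all }d\in\mathcal D,\text{ wherever }V_i>a_i. \tag{4}$$

These conditions supply the hypotheses of the synthesis theorem in [1]. The algorithm there is as follows.

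> **Algorithm 1** [1]. For $i=1,\dots,N$, apply $c_i$ while $a_i(x,t)<0$.

By convention, the last law stays on after termination. If $V_1(x_0,0)\ge0$, the resulting trajectory satisfies the task under every disturbance. Indeed, (4) keeps $h_{\mathcal G_i}\ge V_i\ge0$ during stage $i$. The stage ends by time $T$, because $a_i\ge V_i$ at that time.

**Definition 2 (Refinements).** A *specification* is any set $\mathcal W$ of trajectories, and an MRA task is identified with the set of trajectories that satisfy it. An MRA task $\Psi$ *refines* $\mathcal W$ on $X_0\subseteq\mathbb R^n$ if:

- its first value function is nonnegative on $X_0\times\{0\}$;
- every trajectory of (1) from $X_0$ that satisfies $\Psi$ belongs to $\mathcal W$.

Running Algorithm 1 on a smooth refinement therefore enforces $\mathcal W$.

**Problem 1.** Given a specification that is feasible with margin $\varepsilon$, show that it has a smooth refinement, and determine how long that refinement must be.

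## 4 Value Function Construction

We first reduce Problem 1 to a question about laws used in a fixed order. Let $\Psi$ be an MRA task of length $K$, and let $c_1,\dots,c_K:\mathbb R^n\to\mathcal U$ be Lipschitz.

A *supervisor* from $x_0$ assigns to each disturbance signal times $0=\tau_0\le\dots\le\tau_K\le T$, and it applies $c_r$ on $[\tau_{r-1},\tau_r]$. It must be causal: changing the disturbance after $\tau_r$ does not change $\tau_1,\dots,\tau_r$. Since consecutive times may coincide, it can skip stages. It has *margin* $\mu$ if, on every run and for every $r$, we have $h_{\mathcal G_r}\ge\mu$ on $[\tau_{r-1},\tau_r]$ and $h_{\mathcal T_r}\ge\mu$ at $\tau_r$.

**Proposition 1.** *Suppose that every $x_0\in X_0$ has a supervisor with margin $\mu>0$. Then the safe regions of $\Psi$ can be shrunk so that the resulting task is smooth with laws $c_1,\dots,c_K$. Its value functions are $C^\infty$, and the first is positive on $X_0\times\{0\}$.*

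**Proof.** Put $Z_{K+1}=+\infty$ and $A_r=\min\{h_{\mathcal T_r},Z_{r+1}\}$. Let $Z_r$ be the reach-avoid value of $(A_r,h_{\mathcal G_r})$ for the closed-loop system under $c_r$.

By backward induction, $Z_r\ge\mu$ at time $\tau_{r-1}$ on every supervised run. Indeed, any continuation of the disturbance after $\tau_{r-1}$ gives another supervised run with the same $\tau_{r-1}$. Its time $\tau_r$ is a stopping choice with payoff at least $\mu$. In particular, $Z_1(x_0,0)\ge\mu$.

Write $\mathcal L_r^d=\partial_t+F(x,c_r(x),d,t)\cdot\nabla$. The relatively open set $O_r=\{Z_r>A_r\}$ does not meet $\{t=T\}$. By (F2), $Z_r$ is locally nondecreasing along closed-loop trajectories in $O_r$. Hence $\mathcal L_r^dZ_r\ge0$ for all $d$, almost everywhere in $O_r$.

Fix $\zeta>0$ with $(4K+2)\zeta<\mu$. Extend $Z_r$ constantly in time beyond $T$. Let $Z_r^\omega$ be its mollification at radius $\omega$, with a kernel that averages over later times only. All functions involved are globally Lipschitz. So, for small $\omega$, we have $|Z_r^\omega-Z_r|\le\zeta$, and at every point with $Z_r\ge A_r+\zeta$ the averaging domain lies in $O_r$. At such points, $\mathcal L_r^dZ_r^\omega\ge-O(\omega)\ge-\zeta/T$ for small $\omega$. Define
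$$b_r=Z_r^\omega-\zeta\,\frac{T-t}{T}-4\zeta(K+1-r),\qquad b_{K+1}=+\infty,\qquad a_r'=\min\{h_{\mathcal T_r},b_{r+1}\}.$$
Then $b_r\le h_{\mathcal G_r}$ and $b_1(x_0,0)>0$. Moreover,
$$b_r\le Z_r+\zeta-4\zeta(K+1-r),\qquad a'_r\ge A_r-2\zeta-4\zeta(K-r).$$
Thus $b_r>a'_r$ implies $Z_r>A_r+\zeta$. It follows that
$$t<T\ \text{ and }\ \mathcal L_r^db_r\ge0\ \text{ for all }d,\qquad\text{wherever }b_r>a_r'. \tag{5}$$

Now replace the safe function $h_{\mathcal G_r}$ by $b_r$. By (5), $b_r$ is a classical solution of (2) with data $(a_r',b_r)$, and it satisfies the terminal condition. By (F1) and backward induction, $b_r$ is exactly the $r$-th value function of the new task. Finally, (5) gives (4). ∎

## 5 Control Synthesis Procedure

We now construct the laws and supervisors. The construction has three steps:

1. Replace the game by a sampled one, at a loss proportional to the sampling period.
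2. Perturb the sampled game so that few inputs are optimal on any small ball.
3. Realize those inputs by few Lipschitz laws, and list the laws in time order.

### 5.1 The Sampled Game

Let $\delta=T/J\le1/2$ and $t_j=j\delta$. The interval $[t_j,t_{j+1}]$ is *period* $j$. Fix $d_0\in\mathcal D$. For a signal $d$, let $\tilde d(s)=d(s-\delta)$ for $s\ge\delta$, and $\tilde d(s)=d_0$ otherwise.

**Lemma 1.** *Suppose that the means of $u$ and $\tilde u$ over each period differ by at most $\delta$ in $|\cdot|_{\mathcal U}$. Then $x=\xi^{u,d}_{x_0,0}$ and $y=\xi^{\tilde u,\tilde d}_{x_0,0}$ satisfy $\|x-y\|_\infty\le C\delta$.*

**Proof.** We have
$$x(t)-y(t)=\int_0^t[F(x,u,d,s)-F(y,u,d,s)]\,ds+\int_0^tg(y,s)(u-\tilde u)\,ds+\int_0^tp(y,s)(d-\tilde d)\,ds.$$
In the second integral, freeze $g$ at the start of each period. A full period contributes at most $2M\delta^2+2L(M+1)\delta^2$, and an incomplete period at most $2M\delta$.

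Put $e(s)=d(s)-d_0$, with $e=0$ for $s<0$. The third integral equals
$$\int_0^{t-\delta}[p(y(s),s)-p(y(s+\delta),s+\delta)]e(s)\,ds+\int_{t-\delta}^tp(y(s),s)e(s)\,ds.$$
Its norm is at most $2L(M+1)T\delta+2M\delta$. Gronwall's inequality completes the proof. ∎

A *menu* $\mathcal A$ is a finite set of control signals on one period whose means form a $\delta$-net of $\mathcal U$. Let $\Phi$ be an MRA task of length $N$ with 1-Lipschitz functions. Put $W_{N+1}^j=+\infty$ and $Q_i^J=-\infty$. For $u\in\mathcal A$ and $t$ in period $j$, define recursively
$$\psi^j_{i,u}(x,t)=\inf_dW_i^{j+1}\big(\xi^{u,d}_{x,t}(t_{j+1})\big),\qquad Q_i^j=\max_{u\in\mathcal A}\psi^j_{i,u}(\cdot,t_j),$$
$$W_i^j=\min\Big\{h_{\mathcal G_i}(\cdot,t_j),\ \max\big\{Q_i^j,\ \min\{h_{\mathcal T_i}(\cdot,t_j),W_{i+1}^j\}\big\}\Big\}. \tag{6}$$
The finite-valued functions here are $L_1$-Lipschitz in $x$, where $L_1=e^{LT}$. The function $\psi^j_{i,u}$ is nondecreasing along every trajectory driven by $u$, and it equals $W_i^{j+1}$ at time $t_{j+1}$.

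**Lemma 2.** *For every $x_0$, we have $W_1^0(x_0)\ge V_1(x_0,0)-C\delta$.*

**Proof.** Fix $c<V_1(x_0,0)$. We construct the trajectories $x,y$ of Lemma 1 period by period, together with indices $1=i_0\le i_1\le\cdots$ such that $V_{i_j}(y(t_j),t_j)>c$.

At $t_j$, the signal $\tilde d$ on period $j$ is already determined. Apply (F2) repeatedly, increasing the index whenever its first alternative occurs. This gives $\tilde u$ on period $j$ and an index $i_{j+1}$ with $V_{i_{j+1}}(y(t_{j+1}),t_{j+1})>c$. For each $i_j\le i<i_{j+1}$, both $h_{\mathcal T_i}$ and $h_{\mathcal G_i}$ exceed $c$ on $y$ at some instant of the period. In the last period, the terminal condition lets us take $i_J=N+1$.

On period $j$, choose $u\in\mathcal A$ whose mean is within $\delta$ of that of $\tilde u$. Then choose $d$ attaining $\psi^j_{i_j,u}(x(t_j),t_j)$ up to $\delta^2$. If the index has reached $N+1$, choose $\tilde u$ and $d$ arbitrarily.

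By Lemma 1, $h_{\mathcal G_{i_j}}\ge c-C\delta$ at $(x(t_j),t_j)$. Likewise, $h_{\mathcal T_i},h_{\mathcal G_i}\ge c-C\delta$ at $(x(t_{j+1}),t_{j+1})$ for $i_j\le i<i_{j+1}$. Hence (6) gives
$$W^j_{i_j}(x(t_j))\ge\min\big\{c-C\delta,\ W^{j+1}_{i_{j+1}}(x(t_{j+1}))\big\}-\delta^2.$$
Iterate this inequality, use $J\delta^2=T\delta$, and let $c$ increase to $V_1(x_0,0)$. ∎

### 5.2 Few Laws for Many Inputs

A maximizer of $\psi^j_{i,u}$ over $u$ may take exponentially many values near a single state. Small constant offsets remove this degeneracy. The probability estimate in the next proof is from [11].

**Lemma 3.** *Let $X\subset\mathbb R^n$ be a ball of radius $R'$. Let $\psi_u^\sigma:X\to\mathbb R$ be $L_1$-Lipschitz, for $1\le u\le P$ and $1\le\sigma\le S$. Fix $\eta>0$, put $\rho=\eta/(6L_1\log(4P))$, and suppose that*
$$S\,(1+2R'/\rho)^n\,(2/3)^k\le1/2. \tag{7}$$
*Then there are offsets $s_u\in[0,\eta]$ with the following property. For each $\sigma$, any selection $\pi^\sigma(x)\in\arg\max_u(\psi^\sigma_u(x)+s_u)$ takes at most $k$ values on each subset of $X$ of diameter at most $2\rho$.*

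**Proof.** Let the $s_u$ be independent exponential variables with mean $\beta=\eta/\log(4P)$. The probability that some $s_u$ exceeds $\eta$ is at most $1/4$.

Fix $\sigma$ and $x$. We bound the probability that more than $k$ of the scores $\psi_u^\sigma(x)+s_u$ lie within $\beta$ of the largest. Assume $P>k$, as otherwise this probability is zero. Condition on the set of the $k$ leading indices and on all other scores, the largest of which we call $z$. By memorylessness, the leading scores are independent. Each is distributed as $\max\{\psi_u^\sigma(x),z\}$ plus an exponential variable of mean $\beta$. The event requires all of them to be at most $z+\beta$. Its probability is therefore at most $(1-1/e)^k\le(2/3)^k$.

By (7), some choice of offsets in $[0,\eta]$ avoids this event for every $\sigma$ and every point of a $\rho$-net of $X$. A subset of diameter at most $2\rho$ lies within $3\rho$ of one net point. Any index that is a maximizer somewhere on the subset is within $6L_1\rho=\beta$ of the maximum at that net point. There are at most $k$ such indices. ∎

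**Lemma 4.** *Let $\pi:X\to\mathcal U$ have finite range and take at most $k$ values on each subset of diameter at most $2\rho$. Put $\kappa=\rho/(6k)$. There are laws $c_1,\dots,c_k:\mathbb R^n\to\mathcal U$ of gain at most $2/\kappa$ such that, for every $x\in X$, one of them equals $\pi(x)$ throughout the closed ball of radius $\kappa$ about $x$.*

**Proof.** Order the range of $\pi$ arbitrarily, and put $\Delta_u(x)=\operatorname{dist}(x,\pi^{-1}(u))$. At any point, at most $k$ of these distances are less than $\rho$.

Let $q_u^\alpha(x)$ be the $\alpha$-th smallest of the numbers $\Delta_v(x)$ with $v>u$. Set $q_u^0=0$, and set $q_u^\alpha=+\infty$ if there are fewer than $\alpha$ such $v$. The finite-valued functions here are 1-Lipschitz. For $1\le\alpha\le k$, let $w_{\alpha,u}$ be the truncation to $[0,1]$ of
$$\kappa^{-1}\min\big\{4\alpha\kappa-\Delta_u,\ \ 4\alpha\kappa-q_u^{\alpha-1},\ \ q_u^\alpha-4\alpha\kappa\big\}.$$
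If $w_{\alpha,u}(x)>0$, then $u$ is the $\alpha$-th largest element of $\{v:\Delta_v(x)<4\alpha\kappa\}$. So, for fixed $\alpha$ and $x$, at most one weight is positive. Fix $u_0\in\mathcal U$ and define
$$c_\alpha=u_0+\sum_uw_{\alpha,u}\,(u-u_0).$$
This law takes values in $\mathcal U$ and has gain at most $2/\kappa$.

Let $x\in X$ and $u=\pi(x)$. Then $\Delta_u(x)=0$ and $q_u^k(x)\ge\rho\ge(4k+2)\kappa$. Take the least $\alpha\ge1$ with $q_u^\alpha(x)\ge(4\alpha+2)\kappa$. By minimality, $q_u^{\alpha-1}(x)<(4\alpha-2)\kappa$. All three entries of the minimum are thus at least $2\kappa$ at $x$, and at least $\kappa$ on the ball. Hence $c_\alpha=u$ on the ball. ∎

### 5.3 The Refined Task

**Theorem 1.** *Let Assumption 1 hold, and let $\Phi$ be an MRA task of length $N$ with 1-Lipschitz target and safe functions. Put*
$$X_0=\{x:\|x\|\le R,\ V_1(x,0)\ge\varepsilon\},\qquad\Lambda=\log(2m/\varepsilon).$$

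*(i) The task $\Phi$ has a smooth refinement on $X_0$ of length at most $CNn^2m\,\Lambda^3/\varepsilon^2$. Its laws are time-independent and have gain at most $Cnm\,\Lambda^2/\varepsilon^2$.*

*(ii) If $\mathcal U$ is a polytope with $v$ vertices, then $\Phi$ also has a smooth refinement on $X_0$ of length at most $CNv/\varepsilon$, with constant laws.*

**Proof.** Take $J=\lceil C_0/\varepsilon\rceil$, where $C_0$ is a large constant of the same type as $C$. By Lemma 2, we may assume that $W_1^0\ge3\varepsilon/4$ on $X_0$ and that $(T+M+1)\delta\le\varepsilon/4$. Put $\theta_j=3\varepsilon/4-j\delta^2$.

*The laws for (i).* Let $\mathcal A$ consist of the constant signals from a $\delta$-net of $\mathcal U$, so that $P=|\mathcal A|\le(1+2/\delta)^m$. Let $X$ be the ball of radius $R+MT$, which contains all trajectories from $X_0$. Set
$$\eta=\delta^2,\qquad\rho=\frac{\delta^2}{6L_1\log(4P)},\qquad k=\lceil C_1n\Lambda\rceil,\qquad\kappa=\frac{\rho}{6k},\qquad S=\Big\lceil\frac{M\delta}{\kappa}\Big\rceil.$$
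Then $1/\rho\le Cm\Lambda/\varepsilon^2$, and so $S(1+2(R+MT)/\rho)^n\le k\,e^{Cn\Lambda}$. Thus (7) holds when $C_1$ is large enough.

Divide each period into $S$ equal steps. The state moves at most $\kappa$ in one step. For each $(i,j)$, apply Lemma 3 to the functions $\psi^j_{i,u}$ at the $S$ starting times. This gives offsets $s_u$ and maximizer selections $\pi^\sigma$. Apply Lemma 4 to each selection, obtaining laws $c_{i,j,\sigma,\alpha}$ for $1\le\alpha\le k$.

*The task.* Order the indices $(i,j,\sigma,\alpha)$ lexicographically, and call those with first entry $i$ *group* $i$. Every stage in group $i$ has safe function $h_{\mathcal G_i}$. The last stage of the group has target function $h_{\mathcal T_i}$, and all others have target function $h_{\mathcal G_i}$. Satisfying this task $\Psi$ implies satisfying $\Phi$. Its length is
$$NJSk\le CN(k^2/\rho+k/\delta)\le CNn^2m\,\Lambda^3/\varepsilon^2.$$
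The gain is at most $12k/\rho\le Cnm\Lambda^2/\varepsilon^2$.

*The supervisor.* We maintain the following invariant: if the supervisor is in group $i$ at time $t_j$, then $W_i^j\ge\theta_j$ at the current state. This holds initially.

At $t_j$, suppose that $Q_i^j<\theta_j$. By (6), $h_{\mathcal T_i}\ge\theta_j$ and $W_{i+1}^j\ge\theta_j$. The supervisor skips the rest of group $i$ and enters group $i+1$. It repeats this until the task is finished or $Q_i^j\ge\theta_j$. Since $Q_i^J=-\infty$, the task is finished by time $T$.

If $Q_i^j\ge\theta_j$, the supervisor stays in group $i$ during period $j$. At the start of step $\sigma$, it reads the state $x$. It advances to a stage $(i,j,\sigma,\alpha)$ whose law equals $\pi^\sigma(x)$ on the $\kappa$-ball about $x$. The applied input is then the constant $\pi^\sigma(x)$ for the whole step.

The score of that input does not decrease during the step. Hence $\max_u(\psi^j_{i,u}+s_u)$ does not decrease from one step to the next. It is at least $\theta_j$ at $t_j$, and at most $W_i^{j+1}+\delta^2$ at $t_{j+1}$. This restores the invariant.

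Throughout period $j$, we have $h_{\mathcal G_i}\ge\theta_j-(M+1)\delta\ge\varepsilon/2$. The last stage of a group is left only when $h_{\mathcal T_i}\ge\theta_j$. So the supervisor has margin $\varepsilon/2$, and Proposition 1 proves (i).

*Part (ii).* Every point of $\mathcal U$ is the mean of a signal that uses the $v$ vertices in a fixed order, for suitable durations. Take a menu of such signals. Use stages $(i,j,\alpha)$ for $1\le\alpha\le v$, with the $\alpha$-th vertex as the law. In period $j$, the supervisor plays a signal attaining $Q_i^j$ by passing through these stages. The same invariant holds, and the length is $NJv$. ∎

**Remark 1.** The margin in Theorem 1 is that of the cascade (3). If $h_{\mathcal G_1}\le\dots\le h_{\mathcal G_N}$, this is the exact game value of the MRA robustness [3]. Otherwise the cascade can miss states that are feasible with a margin. Theorem 2 covers those states too, with a longer refinement.

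## 6 Application to LTL Control Synthesis

Enumerating automaton paths is incomplete under disturbances, even when the automaton has no cycles other than self-loops. This is contrary to a remark in [1]. Take $\dot x_1=1$ and $\dot x_2=d$, with $|d|\le1/2$, $x(0)=0$ and $T=3$. Every trajectory enters both $\{x_1+x_2\ge1\}$ and $\{x_1-x_2\ge1\}$ with a margin. The task of visiting both regions is therefore feasible, but the disturbance chooses their order.

A single MRA task can nevertheless accommodate every branch, because stages can be skipped and its regions can vary in time. We prove this for arbitrary specifications.

**Definition 3.** A specification $\mathcal W$ is *feasible with margin $\varepsilon$* from $x_0$ if, for every strategy $\gamma$, there is a control $u$ with the following property. Every trajectory of (1) from $x_0$ within uniform distance $\varepsilon$ of $\xi_{x_0,0}^{u,\gamma[u]}$ belongs to $\mathcal W$.

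**Theorem 2.** *Let Assumption 1 hold. If $\mathcal W$ is feasible with margin $\varepsilon$ from $x_0$, then it has a smooth refinement on $\{x_0\}$ with constant laws and length at most $\exp(Cn\varepsilon^{-1}\log(1/\varepsilon))$.*

**Proof.** Take $J=\lceil C_0/\varepsilon\rceil$ with $C_0$ large, and a menu $\mathcal A$ of constant signals.

*Step 1: a sampled game on histories.* Define
$$W^{J-1}(y_0,\dots,y_{J-1})=\min\Big\{1,\ \inf_{\xi\notin\mathcal W}\ \max_{j<J}\|y_j-\xi(t_j)\|\Big\},$$
where $\xi$ ranges over trajectories of (1) from $x_0$. For $j<J-1$, define
$$W^j(y_0,\dots,y_j)=\max_{u\in\mathcal A}\inf_dW^{j+1}\big(y_0,\dots,y_j,\xi^{u,d}_{y_j,t_j}(t_{j+1})\big). \tag{8}$$
These functions are $L_1$-Lipschitz for the maximum of the norms of their arguments.

We claim that $W^0(x_0)\ge\varepsilon-C\delta$. Given a signal $\tilde u$, construct $u$ and $d$ period by period. Round the mean of $\tilde u$ to $u\in\mathcal A$, and let $d$ be a $\delta^2$-optimal response in (8) for the sampled history of $x=\xi^{u,d}_{x_0,0}$. Fix these responses once for each history, and use $d_0$ in the last period. Because of the delay, $\gamma[\tilde u]=\tilde d$ is non-anticipative.

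Choose $\tilde u$ as in Definition 3 for this $\gamma$. By Lemma 1 and the speed bound, the samples of $x$ satisfy $W^{J-1}\ge\varepsilon-C\delta$. By (8), $W^0(x_0)$ is at least this value minus $J\delta^2$. This proves the claim.

*Step 2: a finite tree.* Let $Y$ be a maximal $\delta^2$-separated subset of $\mathbb R^n$ containing $x_0$. A *node* of depth $j\le J-1$ is a sequence $(y_0,\dots,y_j)$ in $Y$, with $y_0=x_0$ and consecutive distances at most $(M+1)\delta$. The number $K$ of nodes is at most $(C/\delta)^{nJ}$, which gives the asserted length.

Number the nodes $1,\dots,K$, first by depth and then lexicographically. The law of a non-leaf node is a maximizer in (8), and the law of a leaf is any constant. A leaf is *good* if $W^{J-1}\ge\varepsilon/2$ there.

A *move* has a source $s$, a destination $s'>s$, a set $B\subseteq\mathbb R^n$, and a *slot* $I$, which is a nondegenerate closed time interval. There are two kinds.

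- Each node $(y_0,\dots,y_j)$ with $j\ge1$ is the destination of a move from its parent. Here $B$ is the closed ball of radius $(M+2)\delta^2$ about $y_j$, and $I\subset(t_j,t_j+\delta^2)$.
- Each good leaf is the source of a move to $K+1$. Here $B=\mathbb R^n$ and $I\subset(T-\delta^2,T)$.

Choose all slots pairwise disjoint. Within each window, place them in *decreasing* order of destination for the first kind, and of source for the second kind.

Let $H_r$ be the smallest interval containing the slots of all moves into or out of $r$. Extend $H_1$ back to time $-1$. The ordering gives
$$I\cap H_r=\emptyset\qquad\text{whenever a move has }s<r<s'. \tag{9}$$
Indeed, if $r$ has the depth of $s$, all its moves precede $I$. If $r$ has the depth of $s'$, all its moves follow $I$.

*Step 3: the task.* Define $\Psi$ by
$$\mathcal T_r=\bigcup_{s\le r<s'}B\times I,\qquad\mathcal G_r=\mathbb R^n\times\Big(H_r\cup\bigcup_{s<r<s'}I\Big),$$
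where the unions range over moves. Describe these closed sets by truncated signed distance functions.

Suppose that a trajectory $\xi$ from $x_0$ satisfies $\Psi$ with times $\tau_r$, and that $\tau_{s-1}\in H_s$ for some node $s$. This holds for $s=1$. By (9), $H_s$ is a connected component of the time set of $\mathcal G_s$, so $\tau_s\in H_s$. By (9) again, $(\xi(\tau_s),\tau_s)$ lies in $B\times I$ for a move with source exactly $s$.

Let $s'$ be its destination. For $s<r<s'$, the slot $I$ is a component of the time set of $\mathcal G_r$. Therefore $\tau_{s'-1}\in I$, which lies in $H_{s'}$ if $s'\le K$.

Repeating this argument, we follow a branch of the tree and leave through a good leaf $(y_0,\dots,y_{J-1})$. For every $j$, we have $\|\xi(t_j)-y_j\|\le(2M+2)\delta^2<\varepsilon/2$. By the definition of $W^{J-1}$, it follows that $\xi\in\mathcal W$.

*Step 4: the supervisor.* At each $t_j$ with $1\le j<J$, choose $y_j\in Y$ within $\delta^2$ of the state. This extends the current node to one of its children. At the midpoint of that child's slot, skip directly to the child.

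The law of each node thus acts throughout its period, except for an initial interval of length at most $\delta^2$. By (8) and Lipschitz continuity,
$$W^{j+1}(y_0,\dots,y_{j+1})\ge W^j(y_0,\dots,y_j)-C\delta^2.$$
The leaf reached has value at least $\varepsilon-C\delta\ge\varepsilon/2$, so it is good. The supervisor finishes at the midpoint of its exit slot.

There are finitely many slots, all switches occur at their midpoints, and the state is then at least $\delta^2$ inside $B$. The supervisor therefore has a positive margin. Proposition 1 completes the proof. ∎

## 7 Case Studies and Lower Bounds

The following three examples use the maximum norm and start at the origin. They satisfy Assumption 1 with absolute constants $M,L,T$.

**Theorem 3.**

*(a) There is a time-invariant planar system with $\mathcal U=[-1,1]$ and the following property. For each $\varepsilon\le1/40$, some task with $N=1$, 1-Lipschitz data and value at least $\varepsilon$ has no smooth refinement of length less than $1/(40\varepsilon)$.*

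*(b) For each $n\ge3$, there are an $n$-dimensional system and a task with $N=1$, 1-Lipschitz data and value at least $1/8$, such that every smooth refinement has length greater than $n/2$.*

*(c) There are a planar system and a co-safe LTL formula with the following property. For each $\varepsilon\le1/320$, its propositions can be assigned time-varying regions so that the formula is feasible with margin $\varepsilon$, but every smooth refinement has length at least $2^{\lfloor1/(320\varepsilon)\rfloor}$.*

In each proof, we run Algorithm 1 on a smooth refinement of length $K$. The resulting trajectory must meet the specification under every disturbance.

### 7.1 Repeated Binary Decisions

**Proof of (a).** Let $\dot y=d$ and $\dot z=u$, with $|u|,|d|\le1$ and $T=1$. Put $\phi(y)=6\varepsilon\sin(y/(6\varepsilon))$ and
$$\chi(y,z)=\max\big\{\min\{z-\varepsilon,\ 5\varepsilon+\phi(y)\},\ \min\{-z-\varepsilon,\ 5\varepsilon-\phi(y)\}\big\}.$$
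Let $E=\{20\varepsilon j:1\le j\le\lfloor1/(40\varepsilon)\rfloor\}$ be the set of *check times*. Define $h_{\mathcal G}=\chi+\operatorname{dist}(t,E)$ and $h_{\mathcal T}=t-3/4$.

Consider the following controller. At time $4\varepsilon$ before each check, it starts moving $z$ at full speed to $2\varepsilon$ if $\phi(y)\ge0$, and to $-2\varepsilon$ otherwise. It then holds $z$ there. At time distance $s\le4\varepsilon$ from the check, $\chi\ge\varepsilon-s$. At all times, $|z|\le2\varepsilon$ and hence $\chi\ge-3\varepsilon$. So $h_{\mathcal G}\ge\varepsilon$ throughout, and the value is at least $\varepsilon$.

Now start at a check time, or at time zero, and suppose that the current law is kept until the next check. As the constant disturbance ranges over $[-1,1]$, the endpoint traces a connected set. Its $y$-projection has length $40\varepsilon$, so $\phi$ takes both values $\pm6\varepsilon$ on it.

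The set $\{\chi\ge0\}$ consists of two separated parts. The part with $z\ge\varepsilon$ excludes $\phi=-6\varepsilon$, and the part with $z\le-\varepsilon$ excludes $\phi=6\varepsilon$. Some endpoint is therefore unsafe. Under the corresponding disturbance, Algorithm 1 must advance its stage before the check. Repeating this for every check gives $K\ge\lfloor1/(40\varepsilon)\rfloor+1$. ∎

### 7.2 One High-Dimensional Decision

**Proof of (b).** The state space is $\{x\in\mathbb R^{n+1}:\sum_ix_i=0\}$. Let $\mathcal U$ be the probability simplex in $\mathbb R^{n+1}$, with barycenter $\bar u$. Let $\mathcal D$ consist of the zero-sum vectors with entries in $[-1/2,1]$. Take $T=6$ and
$$\dot x=\theta(t)(u-\bar u)+d,\qquad\theta(t)=\min\{1,\max\{0,t-4\}\}.$$
Put $h_{\mathcal G}=1$ and $h_{\mathcal T}=\max_ix_i-1/8-(6-t)$.

At time $5$, some $x_i$ is nonnegative. The $i$-th vertex of $\mathcal U$ then gives $\dot x_i\ge1/2-1/(n+1)\ge1/4$. So the value is at least $1/8$.

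Suppose that $K\le n/2$. Let $\lambda(x,t)$ be the coordinatewise maximum of the $K$ laws, and let $\bar\lambda$ be the mean of its coordinates. Then $1/(n+1)\le\bar\lambda\le1/2$. Whichever law $c_r$ is active, the disturbance
$$d=\theta\,(\lambda-c_r-\bar\lambda\mathbf 1+\bar u)$$
belongs to $\mathcal D$. It produces $\dot x=\theta(\lambda-\bar\lambda\mathbf 1)$, a vector field that is Lipschitz in $x$ and bounded by one.

Solve this equation backward on $[4,6]$ from $x(6)=0$. Since $\|x(4)\|\le2$, a constant disturbance joins the origin to $x(4)$ during $[0,4]$. This path determines the stage of Algorithm 1 at each time, and hence a disturbance signal that realizes the path. Along it, $\|x(t)\|\le6-t$, so the target is never reached. This is a contradiction. ∎

### 7.3 Two Registers

**Proof of (c).** Let $\dot y=d$ and $\dot z=\max\{0,2t-1\}\,u$, with $|u|,|d|\le1$ and $T=1$. Starting at time zero, there are $q=\lfloor1/(320\varepsilon)\rfloor$ consecutive rounds of length $160\varepsilon$. Each has a check at its midpoint.

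There are two registers with values in $\{1,2,3,4\}$, both initially $1$. The *codes* are the numbers $10\varepsilon\sigma$, for $0\le\sigma\le8$. Code $0$ does nothing, and the other eight each write one value into one register. A code is executed if $y$ is within $4\varepsilon$ of it at a check. An *escape* occurs if, at a check, $y$ is at distance at least $\varepsilon$ from every code.

Assign to the sixteen register contents disjoint closed intervals of length $1/40$ in $[-1/4,1/4]$. The specification requires that an escape occurs, or that $z(1)$ lies in the interval of the final contents. It is expressed by the fixed formula
$$\Diamond\,\mathit{esc}\ \vee\ \bigwedge_{\nu=1}^2\bigvee_{c=1}^4\Diamond\Big(w_{\nu,c}\wedge\Big(\big(\textstyle\bigwedge_{c'\ne c}\neg w_{\nu,c'}\big)\ U\ o_{\nu,c}\Big)\Big).$$
Here $w_{\nu,c}$ marks a write of $c$ into register $\nu$, including the initialization at time zero. The proposition $o_{\nu,c}$ holds at time one if $z$ reports the value $c$ for register $\nu$.

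This specification is feasible with margin $\varepsilon$. If $y$ is at least $2\varepsilon$ from all codes at some check, every $\varepsilon$-close trajectory escapes. Otherwise all such trajectories execute the same codes. In that case, the controller uses $[1/2,1]$ to steer $z$ to the center of the correct interval.

For the lower bound, let the disturbance move $y$ in each round from $0$ to a code and back, at constant speed. The state is the origin after every round, and the input has no effect during the rounds. Let $S_j$ be the set of stages that Algorithm 1 can occupy after $j$ rounds, once all switches at that instant are made. Two facts hold.

1. *The stage determines the register contents.* Two histories ending in the same stage give the same $z(1)$ when continued with $d=0$, and neither escapes.
2. *For a fixed next code, the stage update is nondecreasing.* Two runs along the same path cannot overtake each other without meeting, and they coincide after meeting.

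List $S_j$ in increasing order, and label each stage by its register contents. Let $B_j$ be the number of maximal blocks of equal labels. One of the registers changes at least $(B_j-1)/2$ times along the list. So there is an increasing sequence of at least $B_j/2$ stages in which consecutive values of that register differ.

Write a value $c$ into the other register. By the two facts, the image of the sequence is strictly increasing, with consecutive labels different. Its members thus lie in distinct blocks of $S_{j+1}$. The four choices of $c$ give disjoint sets of labels. Hence $B_{j+1}\ge4\cdot B_j/2=2B_j$, and $K\ge B_q\ge2^q$. ∎

## 8 Conclusion

Under Assumption 1 and with a positive margin, the algorithm of [1] can enforce every feasible finite-horizon specification, with its regularity hypotheses satisfied exactly. For MRA tasks certified by the HJ cascade, the required length and gain are polynomial in the dimensions and the inverse margin. For general temporal logic, the one-way stage index can make an exponential length necessary.

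Two quantitative questions remain open. We do not know whether a length of order $1/\varepsilon$, up to logarithms, can be achieved with only polynomial dependence on the dimensions. Nor do we know the optimal power of $n$ at a fixed margin.
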